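\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\Pack}{\mathrm{Pack}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ain}{a^{\mathrm{in}}}
\newcommand{\aout}{a^{\mathrm{out}}}
\newcommand{\bin}{b^{\mathrm{in}}}
\newcommand{\bout}{b^{\mathrm{out}}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{A Sharp Threshold for Packing Short Augmenting Paths in CONGEST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmadi and Kuhn showed that $O(\ell)$ rounds of the \CONGEST\ model suffice to detect whether a matching has an augmenting path of length at most $\ell$. We determine how far this extends from one path to several. Fix integers $1\le s\le t$ and a real $\alpha\ge1$. The task is to distinguish matchings that have $t$ disjoint augmenting paths of length at most $\ell$ from matchings that do not have $s$ disjoint augmenting paths of length at most $\alpha\ell$.

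If $\alpha\ge t/(t-s+1)$, a randomized algorithm does this in $O(D+\ell)$ rounds on every graph of diameter $D$. For every smaller $\alpha$ and every $\eps>0$, randomized algorithms on $n$-node graphs need $\Omega(n^{2-\eps})$ rounds for some $\ell=O(\log n)$, and $\Omega(n^2/\log^4n)$ rounds for some $\ell=O(\log^2n)$, even on bipartite graphs of diameter at most $4$. In particular, these bounds hold for detecting two disjoint short augmenting paths. They also hold for deciding whether a given edge lies on a short augmenting path.
\end{abstract}

\section{Introduction and Related Work}

Let $M$ be a matching of a graph $G=(V,E)$. A node is \emph{free} if $M$ does not cover it. An \emph{augmenting path} joins two free nodes and alternates between unmatched and matched edges. Exchanging the two kinds of edges along $t$ disjoint augmenting paths enlarges $M$ by $t$. Since the work of Hopcroft and Karp~\cite{HK}, many fast matching algorithms have been organized around disjoint augmenting paths that are short.

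\para{Distributed detection of augmenting paths:}
In the \CONGEST\ model, $G$ is also the communication network. It is connected and has $n$ nodes with distinct $O(\log n)$-bit identifiers, and we denote its diameter by $D$. In each synchronous round, $O(\log n)$ bits may cross each edge in each direction. Local computation is free. Initially, a node knows its incident edges, which of them is matched, and the parameters of the problem.

Ahmadi and Kuhn~\cite{AK} gave a randomized algorithm that detects an augmenting path of length at most $\ell$ in $O(\ell)$ rounds, on arbitrary graphs. After $O(D)$ more rounds, all nodes know the answer. They deduced that a maximum matching can be verified in $O(|M|)$ rounds. Their test tells us that $M$ can be improved along a short path. Can a similarly fast test tell us by \emph{how much}? Can it tell us \emph{where}, that is, which edges lie on such paths?

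Let $\nu_\ell$ be the maximum number of node-disjoint augmenting paths that each have length at most $\ell$. To make the first question precise, we allow slack in both the number of paths and their length.

\begin{definition}[Packing Problem]
Let $1\le s\le t$ be integers and let $\alpha\ge1$. In the problem $\Pack(t,s,\alpha)$, the input is $G$, $M$ and an integer $\ell\ge1$. All nodes must accept if $\nu_\ell\ge t$, and all nodes must reject if $\nu_{\alpha\ell}<s$.
\end{definition}

The algorithm of~\cite{AK} solves $\Pack(1,1,1)$. Deciding whether there are two disjoint augmenting paths of length at most $\ell$ is $\Pack(2,2,1)$.

\para{Our contribution:}
We classify all fixed choices of $t$, $s$ and $\alpha$. All our lower bounds hold for randomized algorithms that succeed with probability at least $2/3$, even with shared randomness.

\begin{theorem}\label{thm:main}
Fix integers $1\le s\le t$ and a real $\alpha\ge1$, and let $\alpha^*=t/(t-s+1)$.
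\begin{enumerate}
\item[(a)] If $\alpha\ge\alpha^*$, then $\Pack(t,s,\alpha)$ can be solved on all graphs in $O(D+\ell)$ rounds, with high probability.
\item[(b)] If $\alpha<\alpha^*$, then for every $\eps\in(0,1]$ there are constants $c,C>0$ such that for $C\le\ell\le n/C$, the problem requires
\[
\Omega\!\left(\frac{\min\{2^{c\ell},\,n^{2-\eps}\}}{\log n}\right)
\]
rounds. If in addition $\ell\ge C\log^2n$, it requires $\Omega(n^2/\log^4n)$ rounds. Both bounds hold on bipartite graphs of diameter at most $4$.
\end{enumerate}
\end{theorem}

Thus the linear dependence on $\ell$ in~\cite{AK} becomes exponential as soon as we ask for a second path. It stays exponential if the length bound is relaxed by any fixed factor below $2$, and it is linear again at factor $2$.

Part (b) is close to the best possible. For fixed $t$, the problem can always be solved in $O(D)+2^{O(\ell)}\log n$ rounds (Lemma~\ref{lem:color}), and in $O(n^2)$ rounds by collecting the graph. The construction also works when $t$ grows, which gives hardness of approximation.

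\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ such that the following holds whenever $t\ge2$ and $Ct^2\log^2n\le\ell\le n/(Ct)$. Computing a number between $\nu_\ell/\rho$ and $\nu_\ell$, for any $1\le\rho<t$, requires $\Omega(n^2/(t^6\log^4n))$ rounds on bipartite graphs of diameter at most $4$.
\end{theorem}

For every fixed $\eps>0$, there is therefore a polylogarithmic $\ell$ for which even an $\ell^{1/2-\eps}$-approximation takes $\tilde\Omega(n^2)$ rounds. For comparison, every maximal packing is an $(\ell+1)$-approximation.

Our last theorem answers the second question, and it shows that the test of~\cite{AK} does not extend to weight-increasing paths either.

\begin{theorem}\label{thm:single}
For every $\eps\in(0,1]$ there are $c,C>0$ such that both bounds of Theorem~\ref{thm:main}(b), with the same ranges of $\ell$ and the same class of graphs, hold for each of the following tasks.
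\begin{enumerate}
\item[(a)] Given an edge $e$, distinguish the case that $e$ lies on an augmenting path of length at most $\ell$ from the case that it lies on no augmenting path at all.
\item[(b)] Given edge weights in $\{1,2,\ell\}$, distinguish the case that some augmenting path of length at most $\ell$ increases the weight of $M$ from the case that no augmenting path does. As before, an augmenting path joins two free nodes.
\end{enumerate}
\end{theorem}

These theorems limit extensions of the path detection algorithm of~\cite{AK}. They do not give a new lower bound for verifying or computing a maximum matching. They also do not apply to maximal packings, or to packings of shortest augmenting paths.

\para{Distributed matching algorithms:}
Ahmadi, Kuhn and Oshman~\cite{AKO} compute a maximum matching of a bipartite graph in $\tilde O(n)$ rounds, and they prove an $\tilde\Omega(\sqrt n+D)$ lower bound. Building on~\cite{AK}, Kitamura and Izumi~\cite{KI} obtained a subquadratic algorithm for general graphs. Izumi, Kitamura and Yamaguchi~\cite{IKY1} then showed how to construct an augmenting path of length $\ell$ in $\tilde O(\ell)$ rounds, which gives a nearly linear algorithm. Disjoint short augmenting paths also drive approximation algorithms such as~\cite{LPP,IKY2}. Haeupler, Hershkowitz and Saranurak~\cite{HHS} give distributed algorithms for length-bounded flows and for maximal sets of length-bounded disjoint paths. We know of no earlier \CONGEST\ lower bound for our problems that is superlinear in $n$ or superpolynomial in $\ell$.

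\para{Disjoint paths:}
The closest earlier work is sequential. Fortune, Hopcroft and Wyllie~\cite{FHW} proved that linking two prescribed pairs of vertices in a digraph by disjoint paths is NP-complete. Our switch is a version of theirs, and the idea of chaining switches along two opposite paths is also theirs. Li, McCormick and Simchi-Levi~\cite{LMS} studied minimizing the longer of two disjoint paths. They identified the factor $2$ that results from minimizing the total length instead. Guruswami et al.~\cite{GKRSY} combined many copies of a two-path instance to prove hardness of approximation, also for length-bounded paths, and Section~\ref{sec:tracks} follows this pattern.

NP-hardness by itself implies nothing in \CONGEST, and for fixed $t$ and $\ell=O(\log n)$ our problems can even be solved in randomized polynomial time. Our main new ingredient is a two-path instance that has a small cut and is exponentially larger than the paths that solve it.

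\para{Additional related work:}
Near-quadratic \CONGEST\ lower bounds are known for minimum vertex cover~\cite{CKP}, for Hamiltonian path~\cite{BCDELP}, and for detecting certain subgraphs~\cite{FGKO}. Like these results, ours reduce from set disjointness, and we use the known idea of comparing indices piece by piece across a small cut~\cite{ACK,CKP}. It is shown in~\cite{BCDELP} that reductions of this kind cannot give comparable bounds for maximum matching itself.

\para{Mathematical notation:}
We speak of nodes and edges in the network, and of vertices and arcs in auxiliary digraphs. Paths are simple, and disjoint paths have no node or vertex in common. The length of a path is its number of edges. We write $[k]=\{1,\dots,k\}$, we denote the empty string by $\varnothing$, and logarithms are to base $2$.

\section{Outline of Our Approach}\label{sec:outline}

Augmenting paths in a bipartite graph correspond to source--sink paths in a digraph, so most of the proof takes place in digraphs. Consider a digraph with two \emph{inputs} $p_1,p_2$ that have no incoming arcs and two \emph{outputs} $q_1,q_2$ that have no outgoing arcs. A \emph{crossing} is a pair of disjoint paths, one from $p_1$ to $q_1$ and one from $p_2$ to $q_2$. All our lower bounds come from the following lemma.

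\begin{lemma}\label{lem:gadget}
For all integers $1\le k\le h$ there is an integer $\lambda=O(kh)$ with the following property. For all $X,Y\subseteq\{0,1\}^h\times\{0,1\}^h$ there is a digraph $\Gamma=\Gamma(X,Y)$ with two inputs and two outputs such that:
\begin{enumerate}
\item[(G1)] If $X\cap Y\ne\emptyset$, then $\Gamma$ has a crossing with at most $\lambda$ vertices in total.
\item[(G2)] If $X\cap Y=\emptyset$, then $\Gamma$ has no crossing, of any length.
\item[(G3)] The vertex set is fixed and has size $O(k2^h)$. It is split into Alice's part, which contains the inputs and outputs, and Bob's part. The arcs within Alice's part depend only on $X$, and those within Bob's part only on $Y$. The arcs between the parts are fixed, and there are $O(k2^{h/k})$ of them.
\end{enumerate}
\end{lemma}

For constant $k$, paths with $O(h)$ vertices thus decide a disjointness instance on $4^h$ bits, across a cut of size $O(2^{h/k})$.

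\subsection{Short Hard Crossings: The Challenges}

A \emph{switch} is a small digraph with two passages, which we call \emph{doors}. If two \emph{control paths} run through the switch in opposite directions, they block one door. They also seal off the other one, so that a third path can pass through it but cannot stray into the rest of the switch. This protection exists only in switches that the control paths visit.

For this reason, the control paths of~\cite{FHW} visit all switches, and their length is linear in the size of the instance. A graph with $O(\ell)$ nodes can be collected in $O(\ell^2)$ rounds, so such instances cannot give an exponential bound. Our control paths must leave almost all switches unvisited, and no path may be able to exploit these switches.

The small cut causes a second difficulty. A path that passes through a small set of vertices retains little information about where it came from. To compare two $h$-bit strings across the cut, the path has to cross several times, and it must find the same strings whenever it returns.

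\subsection{Registers}

We resolve both difficulties by placing the switches at the nodes of a binary tree of depth $h$. The two control paths are forced to follow the same branch to some leaf $i$. At every tree node on this branch, they first run through the few switches of that node. One of them then chooses a child by passing through doors of these same switches. This choice blocks every route to the other child.

Any further path that enters at the root can thus only follow the branch to $i$, and it meets only visited switches. The tree acts as a \emph{register}: it stores $i$ and can be read several times, each time by a path with $O(h)$ vertices. Alice and Bob each get one register for a row index and one for a column index. A single path then checks that their indices agree and that the resulting pair lies in both $X$ and $Y$.

\subsection{The Threshold}

We lay out $t$ parallel tracks, of which the first $s-1$ are fast and the others are slow. Neighboring tracks meet in copies of $\Gamma$. If crossings exist, then $t$ paths can take turns on the fast tracks, and each spends a fraction $(t-s+1)/t$ of the journey on slow tracks. Otherwise disjoint paths keep their order, and among any $s$ of them the last one is on a slow track throughout. This gives the ratio $\alpha^*$.

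For the algorithm, we test whether there are $t$ disjoint augmenting paths of \emph{total} length at most $t\ell$. If so, the $s$ shortest of them have length at most $\alpha^*\ell$ each. In Section~\ref{sec:upper} we carry out this test in general graphs with a truncated Pfaffian.

\section{The Hard Instances}\label{sec:construction}

We first translate digraphs into matchings. We then build the tracks, taking Lemma~\ref{lem:gadget} as given. Finally we define $\Gamma$, which is analyzed in Section~\ref{sec:analysis}.

\subsection{From Digraphs to Matchings}

Let $H$ be a digraph with designated sources and sinks, whose vertices are divided between Alice and Bob. We define a graph $G(H)$ and a matching of it.

Each vertex $v$ becomes a matched edge $\{v^-,v^+\}$, and each arc $(u,v)$ becomes an unmatched edge $\{u^+,v^-\}$. For each source $v$ we attach a new free node to $v^-$, and for each sink $v$ we attach a new free node to $v^+$. All these nodes belong to the owner of $v$. The nodes $v^+$ and the free nodes of sources form the left side, and the other nodes form the right side.

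Each player also gets a left and a right \emph{hub}. A hub is adjacent to all nodes defined so far that belong to the same player and lie on the opposite side. Both left hubs are adjacent to both right hubs. Each hub is matched to a new node of degree one, owned by the same player. To reach a prescribed number $n$ of nodes, we give Alice further free nodes of degree one, attached to one of her hubs.

\begin{lemma}\label{lem:translate}
The graph $G(H)$ is bipartite and has diameter at most $4$. Its augmenting paths of length $2m+1$ correspond bijectively to the source--sink paths of $H$ with $m$ vertices. Two augmenting paths are disjoint if and only if the corresponding paths are. The number of edges between the players is two more than the number of arcs between them.
\end{lemma}

\begin{proof}
All edges join opposite sides, if we put each node of degree one opposite its hub. The hubs form a $4$-cycle and every node is adjacent to a hub, which bounds the diameter. Two edges of this cycle join the players.

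An augmenting path through a hub would contain the hub's mate. This mate is matched and has degree one, so it lies on no augmenting path. Hence augmenting paths avoid the hubs. Since they have odd length, they have one end on each side. Read from its left end, an augmenting path therefore consists of the free node of a source $v_1$, the nodes $v_1^-,v_1^+,\dots,v_m^-,v_m^+$, and the free node of a sink $v_m$, where $v_1,\dots,v_m$ is a path of $H$. The converse and the claim on disjointness are immediate.
\end{proof}

\subsection{The Tracks}\label{sec:tracks}

Let $2\le s\le t$, let $\sigma=t-s+1$, and let $\Delta\ge1$ be an integer. We build a digraph $H$ in steps. At every moment, each of the tracks $1,\dots,t$ has a current \emph{end}. Initially the ends are $t$ new vertices, which are the sources. There are two kinds of steps.
\begin{itemize}
\item A \emph{delay} extends each of the tracks $s,\dots,t$ by a path of $\Delta$ new vertices.
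\item An \emph{exchange at $j$} adds a new copy of $\Gamma(X,Y)$, an arc from the end of track $j$ to $p_1$, and an arc from the end of track $j+1$ to $p_2$. The new end of track $j$ is $q_2$, and the new end of track $j+1$ is $q_1$.
\end{itemize}
A \emph{rotation} consists of exchanges at $1,2,\dots,t-1$, in this order. We obtain $H$ by performing $t$ delays, with one rotation between every two consecutive delays. The final ends are the sinks. All vertices outside the copies of $\Gamma$ belong to Alice.

\begin{lemma}\label{lem:tracks}
If $X\cap Y\ne\emptyset$, then $G(H)$ has $t$ disjoint augmenting paths, each of length at most $2\sigma\Delta+4t\lambda$. If $X\cap Y=\emptyset$, then any $s$ disjoint augmenting paths of $G(H)$ include one of length greater than $2t\Delta$.
\end{lemma}

\begin{proof}
A source--sink path of $H$ contains exactly one of the $t$ ends that are current after any given step. This defines the track of the path after that step. Disjoint paths are always on different tracks.

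Let $X\cap Y\neq\emptyset$. Start one path at each source and use the crossing from (G1) in every copy of $\Gamma$. A rotation moves the path on track $1$ to track $t$, through $t-1$ copies. It moves the path on each track $j>1$ to track $j-1$, through one copy. Hence every path is on each track in exactly one of the $t$ delays, and it passes through at most $2t-2$ copies. It has at most $1+\sigma\Delta+(2t-2)\lambda\le\sigma\Delta+2t\lambda-1$ vertices, and Lemma~\ref{lem:translate} gives the first claim.

Let $X\cap Y=\emptyset$ and consider $s$ disjoint source--sink paths. An exchange at $j$ reverses the order of two paths only if one moves from track $j$ to $j+1$ and the other from $j+1$ to $j$. They would then form a crossing, contrary to (G2). So the order never changes, and the path that starts on the highest-numbered track is always on one of the tracks $s,\dots,t$. It gains $\Delta$ vertices in each of the $t$ delays. The corresponding augmenting path has length at least $2t\Delta+1$.
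\end{proof}

\subsection{The Crossing Gadget}\label{sec:gadget}

Fix $1\le k\le h$ and let $\kappa=k+1$.

\begin{definition}[Switch]
A switch from a pair of vertices $(a,b)$ to a pair $(a',b')$ has six new \emph{inner} vertices $c^\gamma,x^\gamma,y^\gamma$, where $\gamma\in\{0,1\}$. For both values of $\gamma$ it has the arcs
\[
a\to c^\gamma\to x^\gamma\to a',\qquad
b'\to y^\gamma\to c^{1-\gamma}\to b,\qquad
x^\gamma\to y^\gamma .
\]
The arc $x^\gamma\to y^\gamma$ is called \emph{door $\gamma$}.
\end{definition}

Below, every door receives exactly one additional arc into $x^\gamma$, its \emph{entry arc}, and one additional arc out of $y^\gamma$, its \emph{exit arc}. Inner vertices receive no other arcs. Moreover, $a$ receives no other outgoing arcs and $b$ no other incoming arcs.

\begin{definition}[Register]
A \emph{forward register} has a vertex $r_{w,j}$ for every binary string $w$ of length at most $h$ and every $j\in[\kappa]$. It has vertices $a_w,b_w$ for every $w$ of length less than $h$, and two vertices $\aout,\bin$. We write $\ain=a_\varnothing$ and $\bout=b_\varnothing$. For all $w$ of length $h$, we write $a_w=\aout$ and $b_w=\bin$. For every $w$ of length less than $h$, we add the following.
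\begin{enumerate}
\item \emph{Chain.} There are $2\kappa$ switches $S(w,j,\beta)$, where $j\in[\kappa]$ and $\beta\in\{0,1\}$, arranged in series in any order. The first starts at $(a_w,b_w)$. Each leads to a new pair of vertices, at which the next one starts. The last pair is called $(a_w^*,b_w^*)$.
\item \emph{Fork.} There are two new vertices $d_w^0,d_w^1$ and, for both values of $\beta$, the arcs
\[
d_w^\beta\to a_{w\beta},\qquad b_{w\beta}\to d_w^{1-\beta}\to b_w^* .
\]
\item \emph{Selectors.} For both values of $\beta$, we add arcs to form a path that starts at $a_w^*$, passes through door $0$ of $S(w,1,\beta),\dots,S(w,\kappa,\beta)$ in this order, and ends at $d_w^\beta$. This path is \emph{selector $\beta$}.
\item \emph{Lanes.} For all $j$ and $\beta$, we add two arcs to form a path from $r_{w,j}$ through door $1$ of $S(w,j,1-\beta)$ to $r_{w\beta,j}$.
\end{enumerate}
The \emph{in-ports} are $\ain$, $\bin$ and the vertices $r_{\varnothing,j}$. The \emph{out-ports} are $\aout$, $\bout$ and the vertices $r_{i,j}$ with $i\in\{0,1\}^h$.

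A \emph{backward register} is obtained by reversing all arcs, which exchanges in-ports and out-ports. In it, we exchange the names $\ain$ and $\bout$, and we exchange the names $\aout$ and $\bin$.
\end{definition}

A register has $O(\kappa2^h)$ vertices. Inside it, in-ports have no incoming arcs and out-ports have no outgoing arcs.

The digraph $\Gamma(X,Y)$ contains two forward registers $R_1,R_3$ and two backward registers $R_2,R_4$. Alice owns $R_1$ and $R_4$, and Bob owns $R_2$ and $R_3$. For $m=1,2,3$, we add the \emph{control arcs}
\[
\aout(R_m)\to\ain(R_{m+1})\qquad\text{and}\qquad\bout(R_{m+1})\to\bin(R_m).
\]
Next we add $2k+2$ \emph{tests}. A test $(R,R',j)$ involves a forward register $R$, a backward register $R'$ and an index $j\in[\kappa]$. Its \emph{start} is $r_{\varnothing,j}(R)$ and its \emph{finish} is $r_{\varnothing,j}(R')$. It connects $r_{i,j}(R)$ to $r_{i',j}(R')$ for certain \emph{allowed} pairs $(i,i')$ of $h$-bit strings.
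\begin{itemize}
\item \emph{Equality tests.} Split the $h$ bit positions into $k$ blocks of size at most $\lceil h/k\rceil$, and let $i[j]$ be block $j$ of the string $i$. For each $j\in[k]$ there are tests $(R_1,R_2,j)$ and $(R_3,R_4,j)$. Such a test $(R,R',j)$ has two new vertices $u_z,v_z$ and an arc $u_z\to v_z$ for every possible value $z$ of block $j$. The owner of $R$ gets $u_z$, and the owner of $R'$ gets $v_z$. For every $i$ we add the arcs $r_{i,j}(R)\to u_{i[j]}$ and $v_{i[j]}\to r_{i,j}(R')$. Thus $(i,i')$ is allowed exactly if $i[j]=i'[j]$.
\item \emph{Bob's test} $(R_3,R_2,\kappa)$ has an arc $r_{i,\kappa}(R_3)\to r_{i',\kappa}(R_2)$ whenever $(i',i)\in Y$.
\item \emph{Alice's test} $(R_1,R_4,\kappa)$ has an arc $r_{i,\kappa}(R_1)\to r_{i',\kappa}(R_4)$ whenever $(i,i')\in X$.
\end{itemize}
Every combination of a register and an index $j$ occurs in exactly one test. We order the tests so that Alice's test comes last. We add an arc from $\aout(R_4)$ to the start of the first test, and an arc from the finish of each test to the start of the next. Finally, we set
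\[
p_1=\ain(R_1),\qquad q_1=r_{\varnothing,\kappa}(R_4),\qquad p_2=\bin(R_4),\qquad q_2=\bout(R_1).
\]
Note that $q_1$ is the finish of the last test.

\section{The Analysis of the Crossing Gadget}\label{sec:analysis}

A \emph{routing} of a register is a family of disjoint paths inside it, each leading from an in-port to an out-port. An arc is \emph{used} if it lies on one of these paths. Every vertex has at most one used incoming arc and at most one used outgoing arc. We analyze switches, then registers, and then $\Gamma$.

\subsection{Switches}

\begin{lemma}\label{lem:switch}
Consider a routing of a forward register and a switch from $(a,b)$ to $(a',b')$ in it. Suppose that $a$ and $b$ lie on different paths $P$ and $Q$ of the routing. Then there is a $\gamma\in\{0,1\}$ such that:
\begin{enumerate}
\item[(i)] $P$ contains $a\to c^\gamma\to x^\gamma\to a'$, and $Q$ contains $b'\to y^\gamma\to c^{1-\gamma}\to b$.
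\item[(ii)] Door $\gamma$ is \emph{closed}: neither its entry arc nor its exit arc is used.
\item[(iii)] Door $1-\gamma$ is \emph{open}: a path that uses its entry arc or its exit arc uses the entry arc, the door and the exit arc consecutively.
\end{enumerate}
\end{lemma}

\begin{proof}
No path ends at $a$, no path starts at $b$, and no path starts or ends at an inner vertex. The successor of $a$ on $P$ is $c^\gamma$ for some $\gamma$. The predecessor of $b$ on $Q$ must then be $c^{1-\gamma}$.

The out-neighbors of $c^\gamma$ are $b\in Q$ and $x^\gamma$, so $P$ continues to $x^\gamma$. The in-neighbors of $c^{1-\gamma}$ are $a\in P$ and $y^\gamma$, so $Q$ comes from $y^\gamma$. The out-neighbors of $x^\gamma$ are $y^\gamma\in Q$ and $a'$, so $P$ continues to $a'$. The in-neighbors of $y^\gamma$ are $x^\gamma\in P$ and $b'$, so $Q$ comes from $b'$. This proves (i).

By (i), the vertex $x^\gamma$ already has a used incoming arc and $y^\gamma$ a used outgoing arc, which gives (ii). Likewise, the arcs
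\[
c^{1-\gamma}\to x^{1-\gamma},\qquad x^{1-\gamma}\to a',\qquad b'\to y^{1-\gamma},\qquad y^{1-\gamma}\to c^\gamma
\]
are unused, since each has the same tail or the same head as an arc in (i). The only remaining arcs at $x^{1-\gamma}$ and $y^{1-\gamma}$ are the entry arc, the door and the exit arc. This gives (iii).
\end{proof}

\subsection{Registers}

\begin{lemma}\label{lem:register}
A forward register has the following properties.
\begin{enumerate}
\item[(i)] For every $i\in\{0,1\}^h$ there is a routing with $O(\kappa h)$ vertices in total that joins $\ain$ to $\aout$, $\bin$ to $\bout$, and $r_{\varnothing,j}$ to $r_{i,j}$ for all $j\in[\kappa]$.
\item[(ii)] Suppose that a routing has a path $P$ starting at $\ain$ and a different path $Q$ ending at $\bout$. Then $P$ ends at $\aout$ and $Q$ starts at $\bin$. Moreover, there is a string $i\in\{0,1\}^h$, the \emph{value} of the register, such that every other path of the routing leads from $r_{\varnothing,j}$ to $r_{i,j}$ for some $j$.
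\end{enumerate}
The same holds for a backward register, except that the paths between $r_{\varnothing,j}$ and $r_{i,j}$ run from $r_{i,j}$ to $r_{\varnothing,j}$.
\end{lemma}

\begin{proof}
(i) We describe the paths at a proper prefix $w$ of $i$. Let $\beta$ be the next bit of $i$. The two control paths traverse the chain of $w$ as in Lemma~\ref{lem:switch}(i), with $\gamma=1$ in the switches $S(w,j,\beta)$ and $\gamma=0$ in the switches $S(w,j,1-\beta)$. This leaves door $0$ of the former and door $1$ of the latter unoccupied.

The first control path continues from $a_w^*$ along selector $\beta$ to $d_w^\beta$, and then to $a_{w\beta}$. The second reaches $b_w^*$ from $b_{w\beta}$ through $d_w^{1-\beta}$. The path with index $j$ goes from $r_{w,j}$ through door $1$ of $S(w,j,1-\beta)$ to $r_{w\beta,j}$. These paths are disjoint, and they have $O(\kappa)$ vertices in total for each of the $h$ prefixes.

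(ii) We determine $i$ bit by bit. Suppose that $|w|<h$, $a_w\in P$ and $b_w\in Q$, as is the case for $w=\varnothing$. Applying Lemma~\ref{lem:switch} along the chain of $w$ shows that $a_w^*\in P$ and $b_w^*\in Q$. It also shows that every switch of the chain has one closed and one open door.

The path $P$ leaves $a_w^*$ on the first arc of selector $\beta$, for some $\beta$. By Lemma~\ref{lem:switch}(ii) and (iii), it follows this selector all the way to $d_w^\beta$. So door $0$ is open in every $S(w,j,\beta)$, and therefore
\begin{equation}\label{eq:closed}
\text{door $1$ of $S(w,j,\beta)$ is closed for every $j\in[\kappa]$.}
\end{equation}
The out-neighbors of $d_w^\beta$ are $b_w^*\in Q$ and $a_{w\beta}$. Hence $a_{w\beta}\in P$.

Since $d_w^\beta\in P$, the predecessor of $b_w^*$ on $Q$ is $d_w^{1-\beta}$. The path $Q$ enters this vertex either from $b_{w\beta}$ or on the last arc of selector $1-\beta$. In the second case, we apply Lemma~\ref{lem:switch}(ii) and (iii) backwards along the selector and find that $Q$ contains all of it, including $a_w^*\in P$. This is impossible, so $b_{w\beta}\in Q$.

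After $h$ steps we have a string $i$ with $\aout=a_i\in P$ and $\bin=b_i\in Q$. These ports are the last vertex of $P$ and the first vertex of $Q$. Every other path must therefore start at some $r_{\varnothing,j}$. Suppose that it has reached $r_{w,j}$, where $w\beta$ is a prefix of $i$. The two arcs leaving $r_{w,j}$ are the entry arcs of door $1$ of $S(w,j,0)$ and $S(w,j,1)$. By \eqref{eq:closed}, the path enters $S(w,j,1-\beta)$, and by Lemma~\ref{lem:switch} it continues to $r_{w\beta,j}$. By induction, it ends at $r_{i,j}$.

Reversing all paths turns a routing of a backward register into a routing of a forward register. With our renaming of the ports, this only exchanges the roles of $P$ and $Q$, which proves the last statement.
\end{proof}

\subsection{Crossings}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
By construction, $p_1,p_2$ have no incoming arcs and $q_1,q_2$ have no outgoing arcs.

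\emph{Property (G3).} The registers and tests have $O(k2^h)$ vertices. The inputs and outputs lie in $R_1$ and $R_4$. Only Alice's test depends on $X$, and its arcs join $R_1$ to $R_4$. Only Bob's test depends on $Y$, and its arcs join $R_3$ to $R_2$. The arcs between the players are four control arcs, at most $2k+2$ arcs into starts of tests, and at most $2k2^{\lceil h/k\rceil}$ arcs $u_z\to v_z$.

\emph{Property (G1).} Let $(i,i')\in X\cap Y$. Use the routing of Lemma~\ref{lem:register}(i) for $i$ in $R_1,R_2$, and the one for $i'$ in $R_3,R_4$. The first path runs from $\ain$ to $\aout$ in $R_1,\dots,R_4$. It then runs through all tests, each of which allows the chosen pair of values, and ends at $q_1$. The second path runs from $\bin$ to $\bout$ in $R_4,\dots,R_1$. Each register path is used once and different tests have different vertices $u_z,v_z$. So we obtain a crossing with $O(kh)$ vertices.

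\emph{Property (G2).} Let $P$ from $p_1$ to $q_1$ and $Q$ from $p_2$ to $q_2$ be disjoint. Arcs enter a register only at in-ports and leave it only at out-ports. Also, $p_1,p_2$ are in-ports and $q_1,q_2$ are out-ports. Hence the maximal subpaths of $P$ and $Q$ inside any register form a routing of it.

In $R_1$, a subpath of $P$ starts at $\ain$ and a subpath of $Q$ ends at $\bout$. Lemma~\ref{lem:register}(ii) gives $\aout(R_1)\in P$ and $\bin(R_1)\in Q$. The only arc leaving the former goes to $\ain(R_2)$, and the only arc entering the latter comes from $\bout(R_2)$. So the lemma applies to $R_2$, and in the same way to $R_3$ and $R_4$. Let $i_1,\dots,i_4$ be the values of the four registers.

From $\aout(R_4)$, the path $P$ goes to the start of the first test. Suppose that it has reached the start of a test $(R,R',j)$. By Lemma~\ref{lem:register}(ii), it continues to $r_{i,j}(R)$, where $i$ is the value of $R$. From there it can only follow arcs of this test, and it arrives at $r_{i',j}(R')$ for some allowed pair $(i,i')$. A path of the routing of $R'$ starts at this vertex. By the same lemma, $i'$ is the value of $R'$ and $P$ continues to the finish of the test. From there it goes to the start of the next test, if there is one.

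Thus every test allows the values of its two registers. The equality tests give $i_1=i_2$ and $i_3=i_4$. Alice's test gives $(i_1,i_4)\in X$, and Bob's test gives $(i_2,i_3)\in Y$. Therefore $X\cap Y\ne\emptyset$.
\end{proof}

\subsection{Transfer to the CONGEST Model}

We use the lower bound for set disjointness~\cite{KS,Raz}. If Alice and Bob hold subsets of an $N$-element set, then deciding with probability at least $2/3$ whether the subsets intersect requires $\Omega(N)$ bits of communication, even with shared randomness.

\begin{lemma}\label{lem:congest}
There is an absolute constant $C_0$ with the following property. Let $2\le s\le t$, $1\le\alpha<\alpha^*$ and $1\le k\le h$, and put $\delta=1-\alpha/\alpha^*$. Suppose that
\[
\delta\ell\ge C_0\,tkh,\qquad n\ge C_0\,t\ell,\qquad n\ge C_0\,t^2k2^h .
\]
Then $\Pack(t,s,\alpha)$ requires $\Omega\big(4^h/(t^2k2^{h/k}\log n)\big)$ rounds on $n$-node bipartite graphs of diameter at most $4$. The hidden constant does not depend on the parameters.
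\end{lemma}

\begin{proof}
For large enough $C_0$, the first condition gives $6t\lambda\le\delta\ell$. Build $H$ as in Section~\ref{sec:tracks} with $\Delta=\lfloor(\ell-4t\lambda)/(2\sigma)\rfloor\ge1$. It has $O(t\ell+t^2k2^h)$ vertices, so $G(H)$ can be padded to exactly $n$ nodes.

If $X\cap Y\ne\emptyset$, then $\nu_\ell\ge t$ by Lemma~\ref{lem:tracks}. Otherwise, any $s$ disjoint augmenting paths include one of length greater than
\[
2t\Delta\;\ge\;\frac t\sigma\,(\ell-4t\lambda-2\sigma)\;\ge\;\alpha^*(\ell-6t\lambda)\;\ge\;\alpha^*(1-\delta)\ell\;=\;\alpha\ell ,
\]
and so $\nu_{\alpha\ell}<s$.

By (G3), each player knows the initial states of all of his or her nodes, and there are $O(t^2k2^{h/k})$ edges between the players. Alice and Bob can simulate a $T$-round algorithm by exchanging the messages on these edges. They then decide disjointness on $4^h$ elements with $O(T\,t^2k2^{h/k}\log n)$ bits, and the bound follows.
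\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $1\le\alpha<\alpha^*$, we have $s\ge2$, and $\delta$ is a positive constant. Let $k=\lceil1/\eps\rceil$, and let $h$ be the largest integer that satisfies the three conditions of Lemma~\ref{lem:congest}. If $C$ is large enough and $C\le\ell\le n/C$, then $h\ge k$. Moreover, $2^h=\Omega(\min\{2^{c\ell},n\})$ for $c=\delta/(C_0tk)$. The lemma gives $\Omega(2^{(2-\eps)h}/\log n)$ rounds, which implies the first bound.

For the second bound, let $k=h$, where $h$ is the largest integer with $C_0t^2h2^h\le n$. Then $h\le\log n$ and $2^h=\Omega(n/(t^2\log n))$. Provided that $\delta\ell\ge C_0t\log^2n$ and $n\ge C_0t\ell$, the lemma gives
\begin{equation}\label{eq:quadratic}
\Omega\!\left(\frac{n^2}{t^6\log^4n}\right)
\end{equation}
rounds. Both provisos hold if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
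The estimate exceeds $1$ if $\nu_\ell\ge t$, and it is at most $1$ if $\nu_\ell<2$. So it solves $\Pack(t,2,1)$. For this problem $\delta=1/t$, and the two provisos of \eqref{eq:quadratic} read $\ell\ge C_0t^2\log^2n$ and $n\ge C_0t\ell$. The derivation of \eqref{eq:quadratic} did not assume that $t$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $H$ be $\Gamma(X,Y)$ with the additional arc $q_1\to p_2$, with the single source $p_1$ and the single sink $q_2$. Let $e$ be the edge of $G(H)$ that represents the new arc. The source--sink paths through this arc are exactly the concatenations of the two paths of a crossing. Assume that $2\lambda+1\le\ell$. By Lemmas~\ref{lem:gadget} and~\ref{lem:translate}, the edge $e$ lies on an augmenting path of length at most $\ell$ if $X\cap Y\neq\emptyset$, and on none otherwise.

For (b), give $e$ weight $\ell$, all other unmatched edges weight $1$, and all matched edges weight $2$. An augmenting path has $m\ge1$ matched edges. It changes the weight of $M$ by $1-m\le0$ if it avoids $e$, and by $\ell-m$ if it contains $e$. The latter is positive if the path has length at most $\ell$.

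In both cases, the simulation in Lemma~\ref{lem:congest} gives $\Omega(4^h/(k2^{h/k}\log n))$ rounds whenever $\ell\ge C_0kh$ and $n\ge C_0k2^h$. We choose $k$ and $h$ as in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\section{The Upper Bounds}\label{sec:upper}

In this section $G$ is an arbitrary graph. Let $L_t$ be the minimum total length of $t$ disjoint augmenting paths, with $L_t=\infty$ if there are no such paths. The next lemma applies the classical method of evaluating the Tutte matrix at random values~\cite{Tut,Lov}, with lengths recorded in the exponents as in~\cite{MVV}.

\begin{lemma}\label{lem:sum}
For all $t,\ell\ge1$, all nodes can learn whether $L_t\le t\ell$ in $O(D+t^3\ell)$ rounds, with high probability.
\end{lemma}

\begin{proof}
We work in characteristic $2$, where a matrix is \emph{alternating} if it is symmetric and has zero diagonal. Its Pfaffian $\Pf$ is the sum, over all perfect matchings of the index set, of the product of the corresponding entries. We write $T[U]$ for a principal submatrix and $Z_U$ for the rows of $Z$ indexed by $U$. We use two standard identities, valid over every commutative ring of characteristic $2$.
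\begin{itemize}
\item \emph{Schur complement.} Let $T$ be alternating, with index set partitioned into $K$ and $F$, and let $T[K]$ be invertible. Then $S=T[F]+T_{FK}\,T[K]^{-1}\,T_{KF}$ is alternating, and $\Pf T[K\cup U]=\Pf T[K]\cdot\Pf S[U]$ for all $U\subseteq F$.
\item \emph{Minor summation}~\cite{IW}. If $S$ is alternating and $Z$ has $2t$ columns, then $\Pf(Z^\top SZ)=\sum_{|U|=2t}\det Z_U\cdot\Pf S[U]$.
\end{itemize}

Let $K$ be the set of matched nodes and $F$ the set of free nodes. Let $J$ be the $V\times V$ adjacency matrix of $M$. Let $A$ be the symmetric $V\times V$ matrix that has an indeterminate $\xi_e$ in both positions of each unmatched edge $e$, and zeros elsewhere. Let $Z$ be a $V\times2t$ matrix with distinct indeterminates in the rows of $F$ and zeros in the rows of $K$. With one more indeterminate $z$, define the power series
\[
\Phi=\Pf\Big(\sum_{m\ge1}z^m\,Z^\top A(JA)^{m-1}Z\Big).
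\]

\emph{The lowest term of $\Phi$.} Put $T=J+zA$. Since $J[K]^2=I$, we have $T[K]^{-1}=\sum_{m\ge0}z^m(J[K]A[K])^mJ[K]$. As $J$ vanishes outside $K\times K$, the Schur complement $S$ is the $F\times F$ block of $\sum_{m\ge1}z^mA(JA)^{m-1}$. The two identities give
\begin{equation}\label{eq:pf}
\Pf T[K]\cdot\Phi=\sum_{U\subseteq F,\ |U|=2t}\det Z_U\sum_{M'}z^{|M'\setminus M|}\prod_{e\in M'\setminus M}\xi_e ,
\end{equation}
where $M'$ ranges over the perfect matchings of $G[K\cup U]$. No terms on the right cancel, because a monomial determines $U$ and $M'\setminus M$, and hence $M'$.

For each such $M'$, the nodes of degree one in the symmetric difference of $M$ and $M'$ are exactly those of $U$. So this difference contains $t$ disjoint augmenting paths, of total length at most $2|M'\setminus M|-t$. Conversely, augmenting along $t$ disjoint paths of total length $L$ yields such an $M'$ with $|M'\setminus M|=(L+t)/2$.

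The constant term of $\Pf T[K]$ is $1$. By \eqref{eq:pf}, we have $\Phi=0$ if $L_t=\infty$. Otherwise the lowest power of $z$ in $\Phi$ has exponent $m^*=(L_t+t)/2$, and its coefficient is a nonzero polynomial of degree $m^*+2t\le2n$.

\emph{The algorithm.} Let $m_0=\lfloor(t\ell+t)/2\rfloor$, so that $L_t\le t\ell$ if and only if $\Phi\not\equiv0\pmod{z^{m_0+1}}$. Replace all indeterminates other than $z$ by independent uniform elements of a field of size $2^b$, where $b=\Theta(\log n)$. Each free node chooses its own row of $Z$. The endpoint of $e$ with the smaller identifier chooses $\xi_e$ and sends it to the other endpoint. A zero coefficient stays zero. By the Schwartz--Zippel lemma, the lowest nonzero coefficient vanishes with probability at most $2n/2^b$.

The nodes compute $W_1=AZ$ and $W_{m+1}=AJW_m$ for $m<m_0$, with each node holding its own row. A multiplication by $A$ or $J$ only requires neighbors to exchange rows, which takes $O(t)$ rounds. Each $2t\times2t$ matrix $Z^\top W_m$ is a sum of matrices known to individual free nodes. We add up all $4t^2m_0$ entries along a BFS tree with pipelining, in $O(D+t^2m_0)$ rounds. The root computes $\Phi$ modulo $z^{m_0+1}$ and broadcasts whether it is nonzero. Since $m_0\le t\ell$, the total time is $O(D+t^3\ell)$.
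\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We use Lemma~\ref{lem:sum} and accept if and only if $L_t\le t\ell$. If $\nu_\ell\ge t$, we accept. Conversely, suppose that $t$ disjoint augmenting paths have lengths $\ell_1\le\dots\le\ell_t$ with sum at most $t\ell$. Then $(t-s+1)\ell_s\le t\ell$, so $\ell_s\le\alpha^*\ell\le\alpha\ell$ and $\nu_{\alpha\ell}\ge s$. Hence we reject whenever $\nu_{\alpha\ell}<s$.
\end{proof}

It remains to show that exponential time suffices below the threshold. This follows from color coding~\cite{AYZ} and the random bipartition of~\cite{LPP}.

\begin{lemma}\label{lem:color}
For fixed $t$, all nodes can learn whether $\nu_\ell\ge t$ in $O(D)+2^{O(\ell)}\log n$ rounds, with high probability.
\end{lemma}

\begin{proof}
In one trial, each matched edge picks a random color from $[t]$ for its two endpoints, and it puts a random endpoint on the left and the other on the right. Each free node picks a random color and a random side. We keep an unmatched edge only if its endpoints have the same color and different sides. Direct these edges from left to right, and the matched edges from right to left. A BFS of depth $\ell$ from all left free nodes reaches a right free node of a given color exactly if the remaining graph has an augmenting path of that color and of length at most $\ell$.

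If this happens for all $t$ colors, then $\nu_\ell\ge t$. If $\nu_\ell\ge t$, it happens with probability at least $(2t)^{-t(\ell+1)}$. We run $O((2t)^{t(\ell+1)}\log n)$ trials of $O(\ell)$ rounds each, and we aggregate their $t$-bit outcomes along a BFS tree with pipelining.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACK} A.~Abboud, K.~Censor-Hillel, and S.~Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. In \emph{DISC}, 2016.

\bibitem{AK} M.~Ahmadi and F.~Kuhn. Distributed maximum matching verification in CONGEST. In \emph{DISC}, 2020. arXiv:2002.07649.

\bibitem{AKO} M.~Ahmadi, F.~Kuhn, and R.~Oshman. Distributed approximate maximum matching in the CONGEST model. In \emph{DISC}, 2018.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem{BCDELP} N.~Bachrach, K.~Censor-Hillel, M.~Dory, Y.~Efron, D.~Leitersdorf, and A.~Paz. Hardness of distributed optimization. In \emph{PODC}, 2019. arXiv:1905.10284.

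\bibitem{CKP} K.~Censor-Hillel, S.~Khoury, and A.~Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. In \emph{DISC}, 2017.

\bibitem{FGKO} O.~Fischer, T.~Gonen, F.~Kuhn, and R.~Oshman. Possibilities and impossibilities for distributed subgraph detection. In \emph{SPAA}, 2018.

\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoret. Comput. Sci.}, 10(2), 1980.

\bibitem{GKRSY} V.~Guruswami, S.~Khanna, R.~Rajaraman, B.~Shepherd, and M.~Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. \emph{J. Comput. Syst. Sci.}, 67(3), 2003.

\bibitem{HHS} B.~Haeupler, D.~E. Hershkowitz, and T.~Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic, and fast. In \emph{STOC}, 2023.

\bibitem{HK} J.~E. Hopcroft and R.~M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.}, 2(4), 1973.

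\bibitem{IW} M.~Ishikawa and M.~Wakayama. Minor summation formula of Pfaffians. \emph{Linear and Multilinear Algebra}, 39(3), 1995.

\bibitem{IKY1} T.~Izumi, N.~Kitamura, and Y.~Yamaguchi. A nearly linear-time distributed algorithm for maximum cardinality matching. arXiv:2311.04140. Conference version in \emph{SODA}, 2024.

\bibitem{IKY2} T.~Izumi, N.~Kitamura, and Y.~Yamaguchi. Forgetting alternation and blossoms: A new framework for fast matching augmentation and its applications to sequential/distributed/streaming computation. arXiv:2511.08210, 2025.

\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 5(4), 1992.

\bibitem{KI} N.~Kitamura and T.~Izumi. A subquadratic-time distributed algorithm for exact maximum matching. \emph{IEICE Trans. Inf. Syst.}, 2022.

\bibitem{LMS} C.-L. Li, S.~T. McCormick, and D.~Simchi-Levi. The complexity of finding two disjoint paths with min-max objective function. \emph{Discrete Appl. Math.}, 26(1), 1990.

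\bibitem{LPP} Z.~Lotker, B.~Patt-Shamir, and S.~Pettie. Improved distributed approximate matching. \emph{J. ACM}, 62(5), 2015.

\bibitem{Lov} L.~Lov\'asz. On determinants, matchings, and random algorithms. In \emph{FCT}, 1979.

\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem{Raz} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106(2), 1992.

\bibitem{Tut} W.~T. Tutte. The factorization of linear graphs. \emph{J. London Math. Soc.}, 22, 1947.

\end{thebibliography}

\end{document}
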